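# Multilevel Nyström Preconditioning Trains Kernel Machines in Near-Quadratic Time and Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A preconditioner that flattens the top $q$ eigenvalues of a kernel matrix takes at least $q^2$ numbers to store in its usual form, even after a Nyström approximation. Solvers with linear memory therefore flatten about $\sqrt n$ of the $n$ eigenvalues, and their running time bounds exceed $n^2$ by a polynomial factor.

We show that a recursion over Nyström samples removes this limit. Any positive definite system whose entries can be computed on demand is solved to high accuracy with $\tilde O(n)$ memory in time $\tilde O(\max_{k\ge\sqrt n}k^2\sqrt{\lambda_k/\lambda_n})$. If $\lambda_k\asymp k^{-\alpha}$ with $\alpha\le4$, time and memory are both optimal up to logarithmic factors. For general kernel models with $p$ arbitrary centers, we obtain $\tilde O(p)$ memory and, under a corresponding spectral condition, time $n^{1+o(1)}p$.

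## 1 INTRODUCTION

Wide neural networks are described by kernels (Jacot et al., 2018), and kernel machines with little or no regularization often predict well. Both observations call for solvers that handle millions of points. At that scale the kernel matrix cannot be stored, so its entries are recomputed when needed. Memory has therefore shaped the existing solvers as much as time has. These include EigenPro (Ma and Belkin, 2017, 2019), its versions 3 and 4 (Abedsoltan et al., 2023, 2024b), FALKON (Rudi et al., 2017), ASkotch (Rathore et al., 2024) and BLOKS (Vitale et al., 2026).

Given data $(x_i,y_i)_{i\le n}$ and a kernel $K$, training means solving

$$Ga=y,\qquad G=\tfrac1n\big(K(x_i,x_j)\big)_{i,j\le n}.\tag{1}$$

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $G$, and put $\kappa_k=\lambda_k/\lambda_n$. One gradient evaluation costs $O(n^2)$ time and $O(n)$ memory. We ask when all of training can be done with essentially these resources.

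**Table 1.** Bounds for $\lambda_k\asymp k^{-\alpha}$ with $1<\alpha\le4$, omitting logarithms. Rows three and four are evaluated favorably: we assume that $s=q$ samples suffice and ignore the cost of sampling and preprocessing.

| Algorithm | Time | Time at $\alpha=2$ | Memory |
|---|---|---|---|
| Gradient descent (GD) | $n^{2+\alpha}$ | $n^4$ | $n$ |
| Conjugate gradient | $n^{2+\alpha/(\alpha+2)}$ | $n^{2.5}$ | $n$ |
| Nyström-preconditioned GD (nPGD) with momentum, $q=\sqrt n$ | $n^{2+\alpha/4}$ | $n^{2.5}$ | $n$ |
| Accelerated block coordinate descent, blocks of size $\sqrt n$ | $n^{2+(\alpha-1)/4}$ | $n^{2.25}$ | $n$ |
| Recursive sketching | $n^2$ ($n^{2+o(1)}$ at $\alpha=4$) | $n^2$ | $n^2$ |
| **Multilevel preconditioned GD (mPGD, this paper)** | $n^2$ | $n^2$ | $n$ |

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $n$, $p$, $s$ | numbers of training points, centers and Nyström samples |
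| $q$ | level of the explicitly stored part of a preconditioner |
| $\kappa_k$ | condition number after flattening the top $k$ eigenvalues |
| $d_\mu$ | one plus the effective dimension at ridge $\mu$ |

**Stored preconditioners.** A spectral preconditioner of level $q$ reduces the condition number to $\kappa_q$. With momentum, training then takes time $\tilde O(n^2\sqrt{\kappa_q})$. Abedsoltan, Pandit, Rademacher and Belkin (2024a) proved that, for fixed $q$, a preconditioner computed from $s=O(\varepsilon^{-4}\log^4n)$ samples attains $\kappa_q$ up to a factor $(1+\varepsilon)^4$. Their analysis of speed-up against storage is our starting point. A fixed level gives a constant speed-up, while the storage $qs\ge q^2$ exceeds $n$ once $q>\sqrt n$.

**Block methods.** Accelerated block coordinate descent replaces $\kappa_q$ by the average of $\kappa_{q+1},\dots,\kappa_n$, using blocks of size about $q$ (Dereziński et al., 2025). ASkotch reaches time $\tilde O(n^2)$ when the effective dimension is small. Both keep about $q^2$ numbers to handle $q$ eigenvalues. For models with $p$ centers, FALKON stores $p^2$ numbers. EigenPro 3, EigenPro 4 and BLOKS avoid that storage, but we know of no near-optimal bound on their total running time.

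**Recursive sketching.** The closest earlier result is due to Dereziński and Sidford (2025). They solve (1) in time $\tilde O(n^2\sqrt{\bar\kappa}+q^\omega)$, where $\omega$ is the matrix multiplication exponent and $\bar\kappa$ is the power mean of $\kappa_{q+1},\dots,\kappa_n$ with any fixed exponent above $1/4$. At exponent $1/4$ they lose a subpolynomial factor. They also prove an analogous bound for least squares. Their algorithms store a chain of dense sketches. A sketch mixes all entries of $G$, so multiplying by it without storing it costs $n^2$, however small the sketch is.

These comparisons concern algorithms that see the kernel only through its entries. Geometric methods, such as hierarchical matrices, can be faster for particular kernels in low dimension.

### 1.1 Main contribution

With $\tilde O(n+q^2)$ memory and a setup term $\tilde O(q^\omega)$, we improve the training time

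$$\text{from}\quad n^2\sqrt{\kappa_q}\quad\text{to}\quad\max_{q\le k\le n}k^2\sqrt{\kappa_k},$$

up to logarithms, for every kernel and dataset (Theorem 1). This gives the running time of Dereziński and Sidford without storing any sketch, and it includes the exponent $1/4$. Theorem 2 treats models with arbitrary centers, using memory nearly linear in the model size.

The recursion consists of scaled Newton–Schulz steps (Pan and Schreiber, 1991). It is arranged as in algebraic multilevel iteration (Axelsson and Vassilevski, 1989) and recursive Laplacian solvers (Spielman and Teng, 2014). Sampling along decreasing ridges follows Kapralov et al. (2014) and Rudi et al. (2018). The alternation between rows and columns in Theorem 2 is modeled on Dereziński and Sidford.

Our contribution is to carry out both the construction and the recursion on submatrices that can be regenerated from the data. In Theorem 1 we also keep the loss over all levels logarithmic.

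**Organization.** Section 2 collects standard facts and Section 3 defines the preconditioner. Section 4 states the results, and Section 5 proves the two theorems. Section 6 supplies the sampling lemmas used in those proofs.

## 2 PRELIMINARIES

**Notation.** We write $M\approx_\varepsilon N$ for $(1-\varepsilon)N\preceq M\preceq(1+\varepsilon)N$. A scalar added to an operator means that multiple of the identity. We put $D_w=\operatorname{diag}(w)$. The notation $\tilde O$ hides a fixed power of $\log(2n\kappa_1/(\tau\delta))$, where $\tau$ is the accuracy and $\delta$ the failure probability.

**Cost model.** We count exact real operations. A matrix entry or a random number costs one operation. The input is read-only, and memory is the number of additional scalars stored. We let $\omega\le3$ be any exponent such that positive definite matrices of order $m$ can be inverted in time $O(m^\omega)$ and memory $O(m^2)$. All our near-linear memory bounds hold with $\omega=3$.

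**Effective dimension.** For $G\succeq0$ and $\mu>0$, let

$$d_\mu(G)=1+\sum_k\frac{\lambda_k}{\lambda_k+\mu}.$$

Then $d_\mu$ is nonincreasing in $\mu$, and $\mu d_\mu$ is nondecreasing. If $\lambda_k\le Qk^{-4}$ for all $k\ge q$, then

$$d_\mu\le q+\int_0^\infty\min\{1,Q/(\mu x^4)\}\,dx\le q+2(Q/\mu)^{1/4}.\tag{2}$$

**Chebyshev iteration** (Golub and Varga, 1961). Call a self-adjoint $P$ an *$h$-preconditioner* for $M\succ0$ if $h^{-1}M^{-1}\preceq P\preceq M^{-1}$. Given $h$ and $\eta\le1/2$, Chebyshev iteration applies a fixed self-adjoint operator $N\approx_\eta M^{-1}$. It uses $O(\sqrt h\log(1/\eta))$ products with $M$ and $P$, and linear combinations of $O(1)$ stored vectors.

**Inexact Woodbury identity.** For any linear map $\Psi$ and any $\nu>0$,

$$N\approx_\eta(\Psi^*\Psi+\nu)^{-1}\quad\Longrightarrow\quad\nu^{-1}(I-\Psi N\Psi^*)\approx_{\eta\|\Psi\|^2/\nu}(\Psi\Psi^*+\nu)^{-1}.\tag{3}$$

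Indeed, the formula is exact when $\eta=0$, and in general its error lies between $\pm\frac\eta\nu\Psi\Psi^*(\Psi\Psi^*+\nu)^{-1}$.

**Concentration** (Tropp, 2012). Let all matrices be symmetric of order at most $m$. For fixed $Y_i$ and independent uniform signs $\xi_i$,

$$\mathbb P\Big(\Big\|\sum_i\xi_iY_i\Big\|\ge t\Big)\le2m\,e^{-t^2/(2\sigma^2)},\qquad\sigma^2=\Big\|\sum_iY_i^2\Big\|.\tag{4}$$

For independent centered $Y_i$ with $\|Y_i\|\le R$, the matrix Bernstein inequality bounds $\mathbb P(\|\sum_iY_i\|\ge t)$ by $2m\exp(-t^2/(2\sigma^2+2Rt/3))$, where $\sigma^2=\|\sum_i\mathbb EY_i^2\|$. We also use the Chernoff bound: a sum of independent indicators with mean at most $u$ exceeds $6u$ with probability at most $2^{-6u}$.

## 3 PROBLEM SETUP

Let $\phi_i=K(x_i,\cdot)/\sqrt n$, and let $V$ be the span of these functions in the reproducing kernel Hilbert space (RKHS). Define $\Phi:\mathbb R^n\to V$ by $\Phi e_i=\phi_i$, so that $G=\Phi^*\Phi$. The covariance operator and its Nyström approximation with weights $w\ge0$ are

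$$\mathcal K=\Phi\Phi^*,\qquad\mathcal K_w=\Phi D_w\Phi^*.$$

Every positive semidefinite matrix has such a factorization, so we use this notation for all of them. The algorithms never access $\Phi$.

### 3.1 The multilevel preconditioner

Fix a depth $L\ge1$, and set

$$\mu_j=4^{-j}\operatorname{tr}G,\qquad\mathcal M_j=\mathcal K+\mu_j,\qquad\varepsilon=\frac1{9(L+2)},\qquad\gamma=\frac{1-\varepsilon}{1+\varepsilon}.$$

We will find sparse weight vectors $w_1,\dots,w_L$ with $\mathcal K_{w_j}+\mu_j\approx_\varepsilon\mathcal M_j$. Equivalently, the operators $\mathcal A_j=(\mathcal K_{w_j}+\mu_j)/(1+\varepsilon)$ satisfy

$$\gamma\mathcal M_j\preceq\mathcal A_j\preceq\mathcal M_j.\tag{5}$$

Let $U_j$ be the union of the supports of $w_1,\dots,w_j$, with $U_0=\emptyset$.

Start from $\mathcal B_0=I/(2\mu_0)$. Each level $j\ge1$ is either *direct* or *recursive*. At a direct level, put $\mathcal B_j=\gamma\mathcal A_j^{-1}$. At a recursive level, put

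$$\mathcal B_j=c_j\big[(1+\zeta_j)\mathcal B_{j-1}-\mathcal B_{j-1}\mathcal A_j\mathcal B_{j-1}\big],\qquad\zeta_j=\frac{\gamma}{4(j+1)},\quad c_j=\frac{4\gamma}{(1+\zeta_j)^2}.\tag{6}$$

Only levels with small samples will be direct.

### 3.2 Gradient descent with the multilevel preconditioner

Proposition 6 below shows that $\mathcal B_j=b_j+\Phi C_j\Phi^*$ for a scalar $b_j$ and a matrix $C_j$. Gradient descent in the RKHS, preconditioned by $\mathcal B_L$ and started at $a=0$, then reads

$$r=y-Ga,\qquad a\leftarrow a+b_Lr+C_LGr.\tag{mPGD}$$

Each step multiplies the residual by $I-\Phi^*\mathcal B_L\Phi$.

A recursive level divides the ridge by four and calls the previous level twice. Level $j$ is thus visited $\sqrt{\mu_j/\mu_L}$ times, at a cost of about $d_{\mu_j}^2$ per visit. This is the origin of the expression $k^2\sqrt{\kappa_k}$.

## 4 MAIN RESULTS

**Theorem 1 (kernel machines).** *Let $G\succ0$ be an $n\times n$ matrix given by entry access. Let $y\in\mathbb R^n$, $q\in\{1,\dots,n\}$ and $\tau,\delta\in(0,1/2)$. With probability at least $1-\delta$, a randomized algorithm finds $a$ with $\|Ga-y\|\le\tau\|y\|$ using*

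$$\tilde O\Big(q^\omega+\max_{q\le k\le n}k^2\sqrt{\kappa_k}\Big)\ \text{time}\qquad\text{and}\qquad\tilde O(n+q^2)\ \text{memory}.$$

*Both bounds include the construction of the preconditioner. No knowledge of the spectrum is needed.*

The relative RKHS error of the resulting predictor is at most $\tau\sqrt{\kappa_1}$, so the same bounds hold for that notion of accuracy. Ridge regression is covered by replacing $G$ with $G+\lambda$.

A general kernel model has centers $Z=(z_1,\dots,z_p)$ and minimizes $\|K_{XZ}a-y\|^2+n\lambda\,a^\top K_{ZZ}a$, where $\lambda\ge0$. Its normal equations have the form below, with $A=K_{XZ}$, $E=n\lambda K_{ZZ}$ and $v=A^\top y$.

**Theorem 2 (general kernel models).** *Let $p\le n$. Let $A\in\mathbb R^{n\times p}$ and $E\succeq0$ be given by entry access, and suppose that $H=A^\top A+E\succ0$. Put $\kappa_k(H)=\lambda_k(H)/\lambda_p(H)$. Assume that $\kappa_1(H)$, $1/\tau$ and $1/\delta$ are at most $n^c$ for a known constant $c$. Given $v$, with probability at least $1-\delta$, a randomized algorithm finds $a$ with $\|Ha-v\|\le\tau\|v\|$ using*

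$$n^{o(1)}\Big(np+\max_{k\le p}k^2\sqrt{\kappa_k(H)}\Big)\ \text{time}\qquad\text{and}\qquad\tilde O(p)\ \text{memory}.$$

*The factor $n^{o(1)}$ is $\exp(O(\sqrt{\log n}\,\log\log n))$.*

No relation between the centers and the data is assumed. Taking $E=0$ gives a solver for dense least squares and for nonsymmetric systems.

### 4.1 Speed-up of mPGD in near-linear memory

Take $q=\lceil\sqrt n\rceil$. If $\lambda_k\asymp k^{-\alpha}$, Theorem 1 gives memory $\tilde O(n)$ and time $\tilde O(n^{\max\{2,\,1+\alpha/4\}})$.

For general $q\le n/2$, let $\bar\kappa$ be the power mean of $\kappa_{q+1},\dots,\kappa_n$ with exponent $1/4$. Then $(k-q)\kappa_k^{1/4}\le n\bar\kappa^{1/4}$, so $k^2\sqrt{\kappa_k}\le4n^2\sqrt{\bar\kappa}$ for $k\ge2q$. Theorem 1 at level $2q$ therefore recovers the bound of Dereziński and Sidford up to logarithms.

Theorem 2 gives time $n^{1+o(1)}p$ whenever $\kappa_k(H)=O((p/k)^4)$. By Weyl's inequalities, this holds uniformly in $\lambda\ge0$ if the singular values of $K_{XZ}$ follow a power law with exponent at most $2$ and the eigenvalues of $K_{ZZ}$ follow one with exponent at most $4$.

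For ridge regression on random data, an upper bound on the population spectrum is enough.

**Corollary 3.** *Let $K$ be bounded and let the $x_i$ be i.i.d. Suppose that the integral operator has eigenvalues $\lambda_k^*=O(k^{-\alpha})$, where $\alpha>1$. For any $\lambda>0$, with probability at least $0.9$, the system $(G+\lambda)a=y$ is solved with $\tilde O(n)$ memory in time*

$$\tilde O\big(n^2+n^{2-\alpha/2}\lambda^{-1/2}\big)\ \text{ if }\alpha\le4,\qquad\tilde O\big(n^2+n^{1-\alpha/4}\lambda^{-1/2}\big)\ \text{ if }\alpha>4.$$

*Proof.* Let $\Pi$ project onto the orthogonal complement of the top $m$ population eigenfunctions. Ky Fan's principle gives

$$m\lambda_{2m}\le\sum_{k>m}\lambda_k\le\operatorname{tr}(\Pi\mathcal K).$$

The right side has expectation $\sum_{k>m}\lambda_k^*=O(m^{1-\alpha})$. Also $\lambda_1=O(1)$. Summing over powers of two yields $\mathbb E\max_kk^\alpha\lambda_k=O(\log n)$. By Markov's inequality, with probability $0.95$ we have $\lambda_k=O(k^{-\alpha}\log n)$ for all $k$. Apply Theorem 1 with $q=\lceil\sqrt n\rceil$ and $\delta=0.05$, using $\kappa_k(G+\lambda)\le1+\lambda_k/\lambda$. ∎

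For $\alpha\le4$ the time is thus near-quadratic for every $\lambda\ge n^{-\alpha}$, a range in which the effective dimension can reach order $n$. The bound for blocks of size $\sqrt n$ gives this only for $\lambda\ge n^{-(\alpha+1)/2}$. Laplace kernels and ReLU neural tangent kernels on spheres have $\alpha\le2$ (Bietti and Bach, 2021).

### 4.2 Limits of the speed-up

Say that a positive definite matrix has *decay $\alpha$* if the numbers $k^\alpha\lambda_k$ are within a factor $3\cdot2^\alpha$ of one another.

**Proposition 4.** *Fix $\alpha>0$.*

*(a) Solving all systems with decay $\alpha$ to accuracy $\tau=2^{-\alpha-4}n^{-1/2}$, with success probability $2/3$, requires reading $\Omega(n^2)$ entries.*

*(b) Suppose that all systems with decay $\alpha$ can be solved to inverse polynomial accuracy in time $n^{2+o(1)}$. Then every system of order $m$ with matrix $I\preceq F\preceq\kappa I$ can be solved to such accuracy in time $(m^2\kappa^{2/\alpha})^{1+o(1)}$.*

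*Proof.* Let $G_0=\operatorname{diag}((n/k)^\alpha)_{k\le n}$.

(a) Let $y$ be the all-ones vector. For $n/2\le i<j\le n$, the matrix $G_0+\frac12(e_ie_j^\top+e_je_i^\top)$ lies between $\frac12G_0$ and $\frac32G_0$, so it has decay $\alpha$. An output valid for $G_0$ has $a_j\ge2^{-\alpha-1}$. For the perturbed matrix, the $i$th residual of this output is at least $2^{-\alpha-2}-2^{-\alpha-4}>\tau\|y\|$ in absolute value. A solver must therefore detect a change at one unknown position among $\Omega(n^2)$, which takes $\Omega(n^2)$ queries.

(b) Take $n=\lceil m\kappa^{1/\alpha}\rceil$ and $G=F\oplus G_0$. For $t\ge1$, each block has at most $nt^{-1/\alpha}$ eigenvalues that are at least $t$. Hence $(n/k)^\alpha\le\lambda_k(G)\le(2n/k)^\alpha$. Pad the right-hand side with zeros and solve with $G$. ∎

The output has $n$ entries, so for $\alpha\le4$ both our time and memory bounds are optimal up to logarithms. Extending near-quadratic time to any $\alpha>4$ would lower the exponent $1/2$ in the classical bound $m^2\kappa^{1/2}$. When $\kappa$ is a small power of $m$, we know of no such improvement, even with unlimited memory. Part (b) is a reduction and does not give an unconditional lower bound.

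## 5 PROOF OF MAIN RESULTS

### 5.1 Kernel machines

The argument has three parts. (i) The recursion loses only a factor $L+2$ in total. (ii) Applying level $j$ touches only the points in $U_j$. (iii) Each level is accurate enough to select the sample for the next one.

**Proposition 5.** *If (5) holds at levels $1,\dots,j$, then $\mathcal B_j$ is a $(j+2)$-preconditioner for $\mathcal M_j$.*

*Proof.* For $j=0$, use $\mu_0\preceq\mathcal M_0\preceq2\mu_0$. At a direct level, (5) gives $\gamma\mathcal M_j^{-1}\preceq\mathcal B_j\preceq\mathcal M_j^{-1}$, which suffices.

Consider a recursive level. Since $\mathcal M_j\preceq\mathcal M_{j-1}\preceq4\mathcal M_j$, induction gives

$$\frac1{4(j+1)}\mathcal M_j^{-1}\preceq\mathcal B_{j-1}\preceq\mathcal M_j^{-1}.\tag{7}$$

By (5), the spectrum of $\mathcal Z=\mathcal A_j^{1/2}\mathcal B_{j-1}\mathcal A_j^{1/2}$ lies in $[\zeta_j,1]$. On this interval,

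$$\zeta_j\le z(1+\zeta_j-z)\le(1+\zeta_j)^2/4.$$

Since $\mathcal A_j^{1/2}\mathcal B_j\mathcal A_j^{1/2}=c_j\mathcal Z(1+\zeta_j-\mathcal Z)$, we obtain

$$c_j\zeta_j\mathcal M_j^{-1}\preceq c_j\zeta_j\mathcal A_j^{-1}\preceq\mathcal B_j\preceq\gamma\mathcal A_j^{-1}\preceq\mathcal M_j^{-1}.$$

Finally, $\gamma^2(j+2)\ge(1-4\varepsilon)(j+2)\ge j+1+\frac59$. Therefore

$$\frac1{c_j\zeta_j}=\frac{(j+1)(1+\zeta_j)^2}{\gamma^2}\le\frac{j+1+\frac12+\frac1{32}}{\gamma^2}\le j+2.\qquad∎$$

**Proposition 6.** *We have $\mathcal B_j=b_j+\Phi C_j\Phi^*$, where $C_j$ vanishes outside $U_j\times U_j$. At a direct level, $C_j$ can be formed in time $O(1+|U_j|^\omega)$. At a recursive level, a product with $C_j$ takes two products with $C_{j-1}$, plus $O(1+|U_j|^2)$ time and $O(1+|U_j|)$ memory.*

*Proof.* Take $b_0=1/(2\mu_0)$ and $C_0=0$. At a direct level, apply the exact Woodbury identity with $\Psi=\Phi D_{w_j}^{1/2}$, restricted to the support of $w_j$.

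At a recursive level, write $\mathcal A_j=\bar\mu+\Phi\bar D\Phi^*$, where $\bar\mu=\mu_j/(1+\varepsilon)$ and $\bar D=D_{w_j}/(1+\varepsilon)$. Abbreviate $b=b_{j-1}$ and $C=C_{j-1}$. Given $v$, compute

$$u=Cv,\qquad u'=\bar\mu u+\bar D(bv+Gu),\qquad u''=bu'+C(\bar\mu bv+Gu').$$

If $v=\Phi^*f$, then

$$\mathcal B_{j-1}f=bf+\Phi u,\qquad\mathcal A_j\mathcal B_{j-1}f=\bar\mu bf+\Phi u',\qquad\mathcal B_{j-1}\mathcal A_j\mathcal B_{j-1}f=\bar\mu b^2f+\Phi u''.$$

So (6) holds with

$$b_j=c_j[(1+\zeta_j)b-\bar\mu b^2],\qquad C_jv=c_j[(1+\zeta_j)u-u''].$$

The vectors $u,u',u''$ are supported on $U_j$, and only the $U_j$-coordinates of $v$, $Gu$ and $Gu'$ are used. The two products with $G$ therefore involve only its $U_j\times U_j$ submatrix, whose entries we generate one at a time. ∎

*Proof of Theorem 1.* Put

$$Q=\max_{k\ge q}k^4\lambda_k,\qquad W=\sqrt{Q/\lambda_n}=\max_{k\ge q}k^2\sqrt{\kappa_k}\ge n^2.$$

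Let $L^*$ be the least $L\ge1$ with $\mu_L\le\lambda_n$. Then $L^*\le1+\log_4(n\kappa_1)$, and $\mu_L\ge\lambda_n/4$ for all $L\le L^*$.

The algorithm tries $L=1,2,\dots$ in turn. In each attempt it builds $\mathcal B_L$ and runs $\lceil2(L+2)\log(1/\tau)\rceil$ steps of mPGD. It stops when the residual is at most $\tau\|y\|$. Fix an attempt with $L\le L^*$.

**Construction.** Suppose that levels $0,\dots,j-1$ have been built. By Proposition 5, inequality (7) holds, so $\mathcal B_{j-1}$ is a $4(L+1)$-preconditioner for $\mathcal M_j$. Apply Lemma 7 of Section 6 with accuracy $\varepsilon$ and failure probability $\delta/(2L^3)$. It uses $\tilde O(1)$ products with

$$\Phi^*\mathcal B_{j-1}\Phi=b_{j-1}G+GC_{j-1}G,$$

and returns weights $w_j$ that satisfy (5) and have $\tilde O(d_{\mu_j})$ nonzero entries.

The failure probabilities over all levels and attempts sum to less than $\delta$. From now on assume that no failure occurs. Since $d_{\mu_j}$ is nondecreasing in $j$, we have

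$$|U_j|\le\Lambda d_{\mu_j},$$

where $\Lambda=\tilde O(1)$ is a known function of $n$, $L$ and $\delta$. Declare level $j$ direct exactly when $|U_j|\le2\Lambda q$. The direct levels form an initial segment $1,\dots,j_0$, with $j_0=0$ if there are none. Forming them costs $\tilde O(q^\omega)$ time and $\tilde O(q^2)$ memory.

**Cost of the preconditioner.** If $j_0=L$, a product with any $C_j$ costs $O(n^2)$. Otherwise, by Proposition 6, it costs at most a constant times

$$\sum_{j=j_0}^L2^{L-j}(1+|U_j|^2).\tag{8}$$

For $j>j_0$ we have $d_{\mu_j}>2q$, so (2) gives $d_{\mu_j}\le4(Q/\mu_j)^{1/4}$. Hence

$$2^{L-j}|U_j|^2\le\sqrt{\mu_j/\mu_L}\cdot16\Lambda^2\sqrt{Q/\mu_j}\le32\Lambda^2W.$$

These sets $U_j$ are nonempty, and the term $j_0$ in (8) is at most twice the next term. Thus (8) is $\tilde O(W)$.

An attempt uses $\tilde O(1)$ products with $G$ and the $C_j$, so its total time is $\tilde O(q^\omega+W)$. The weights and the recursion stack occupy $O(nL)$ memory.

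**Convergence.** For $L=L^*$, Proposition 5 and the identity $\Phi^*\mathcal M_L^{-1}\Phi=G(G+\mu_L)^{-1}$ give

$$\frac1{2(L+2)}I\preceq\Phi^*\mathcal B_L\Phi\preceq I.$$

Each step therefore multiplies $\|r\|$ by at most $1-1/(2(L+2))$, and the algorithm stops by attempt $L^*$. ∎

### 5.2 General kernel models

A $k\times k$ principal submatrix of $A^\top A$ still depends on all $n$ rows of $A$. We must therefore sample rows as well as columns.

*Proof of Theorem 2.* Write $H_\circ$ for the input matrix, and put

$$Q=\max_kk^4\lambda_k(H_\circ),\qquad W=\sqrt{Q/\lambda_p(H_\circ)},\qquad\beta=\lceil e^{\sqrt{\log n}}\rceil,\qquad\nu_j=\beta^{-j}\operatorname{tr}H_\circ.$$

Let $J^*$ be the least $J\ge1$ with $\nu_J\le\lambda_p(H_\circ)$, so that $J^*=O(\sqrt{\log n})$. Again we try $J=1,2,\dots$ until the residual test passes. Fix $J\le J^*$, and set $\eta=\frac12(4\beta)^{-J}$. Then $\log(1/\eta)=O(\log n)$ and $\nu_J\ge\lambda_p(H_\circ)/\beta$.

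Every matrix in the recursion has the form $H=A^\top A+E$. Here $A$ is a rescaled submatrix of the input factor. The matrix $E$ is either zero or the correspondingly rescaled principal submatrix of the input term. Only indices and scale factors are stored, and the full list of $n$ unscaled rows is left implicit. If $A$ has size $r\times m$, a product with $H$ takes time $O((r+m)m)$ and working memory $O(m)$, by processing one row at a time.

A *solver for $(H,j)$* is a procedure that applies a fixed symmetric matrix $N\approx_\eta(H+\nu_j)^{-1}$. Empty matrices need no solver. We construct solvers by a recursion $\operatorname{Build}(H,j)$, starting from $(H_\circ,J)$. For a suitable $\Lambda=\operatorname{polylog}n$, every call will satisfy

$$\|H\|\le4^{J-j}\nu_0,\qquad d_\mu(H)\le(4\Lambda)^{J-j}d_\mu(H_\circ)\quad\text{for all }\mu\ge\nu_j.\tag{9}$$

In particular, each use of (3) below multiplies the error by at most $(4\beta)^J=1/(2\eta)$.

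**Construction.** For $j=0$, use Chebyshev iteration with the scalar preconditioner $1/((4^J+1)\nu_0)$. It takes $O(2^J\log n)$ products with $H$.

For $j\ge1$, put $\nu=\nu_{j-1}$, write $H=\Phi^*\Phi$ and $\mathcal K=\Phi\Phi^*$, and perform three steps.

1. Call $\operatorname{Build}(H,j-1)$ to obtain $N$. By (3), the operator $\mathcal B=\frac2{3\nu}(I-\Phi N\Phi^*)$ is a $3$-preconditioner for $\mathcal K+\nu$. Moreover, $\Phi^*\mathcal B\Phi=\frac2{3\nu}(H-HNH)$. Lemma 7 gives weights $w$ with at most $\Lambda d_\nu(H)$ nonzero entries and $\mathcal K_w+\nu\approx_{1/2}\mathcal K+\nu$. Let $H'=A'^\top A'+E'$ be $D_w^{1/2}HD_w^{1/2}$ restricted to the support of $w$. Discard the solver.
2. Call $\operatorname{Build}(A'^\top A',j-1)$. Lemma 8 gives a matrix $A''$ of at most $\Lambda d_\nu(A'^\top A')$ rescaled rows with $A''^\top A''+\nu\approx_{1/2}A'^\top A'+\nu$. Then $H''=A''^\top A''+E'$ satisfies $H''+\nu\approx_{1/2}H'+\nu$. Discard the solver.
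3. Call $\operatorname{Build}(H'',j-1)$ and keep the resulting solver $N''$.

We now assemble the solver for $(H,j)$. The matrix $N''/3$ is a $9$-preconditioner for $H'+\nu$, so Chebyshev iteration applies some $N'\approx_\eta(H'+\nu)^{-1}$. By (3),

$$\mathcal N'=\nu^{-1}\big(I-\Phi D_w^{1/2}N'D_w^{1/2}\Phi^*\big)\approx_{1/2}(\mathcal K_w+\nu)^{-1}.$$

Thus $\mathcal N'/3$ is a $9\beta$-preconditioner for $\mathcal K+\nu_j$. A second Chebyshev iteration applies some $\mathcal N\approx_{\eta^2}(\mathcal K+\nu_j)^{-1}$. By (3) with $\Psi=\Phi^*$, the matrix $\nu_j^{-1}(I-\Phi^*\mathcal N\Phi)$ is the required solver.

Every element of $V$ in this procedure has the form $\Phi u$ and is stored as $u$. The necessary operations are

$$\Phi^*\Phi u=Hu,\qquad\mathcal K\Phi u=\Phi Hu,\qquad\mathcal N'\Phi u=\nu^{-1}\Phi\big(u-D_w^{1/2}N'D_w^{1/2}Hu\big).$$

One application of the new solver therefore takes $O(\sqrt\beta\log^2n)$ products with $H$, $H'$ and $N''$.

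There are at most $3^J$ sampling steps. Give each failure probability $\delta6^{-J}$. The total over all attempts is at most $\delta$, and the sample sizes above hold with $\Lambda=\operatorname{polylog}n$. Assume that no failure occurs.

**Verification of (9).** The two spectral approximations, together with $A'^\top A'\preceq H'$, imply

$$\lambda_k(\hat H)\le\tfrac94\lambda_k(H)+\tfrac54\nu\qquad\text{for }\hat H\in\{H',A'^\top A',H''\}.$$

Since $\nu\le\nu_0$, this proves the norm bound at level $j-1$. Each $\hat H$ has order at most $\Lambda d_\nu(H)$. The function $x/(x+\mu)$ is increasing, concave and zero at the origin. So for $\mu\ge\nu$,

$$d_\mu(\hat H)\le\tfrac94d_\mu(H)+\tfrac54\Lambda d_\nu(H)\frac\nu\mu\le4\Lambda d_\mu(H),$$

where we used $\nu d_\nu\le\mu d_\mu$. This proves (9) by induction.

**Time.** A solver for $(H,j)$ uses a chain $H_j=H,H_{j-1},\dots,H_0$, in which each matrix arises from its predecessor through step 3. It makes $n^{o(1)}$ products with $H_j$ and its submatrix, each costing $O(np)$.

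For $i<j$, the factor of $H_i$ has at most $\Lambda(4\Lambda)^Jd_{\nu_i}(H_\circ)$ rows and columns. Since $\nu_i\le\operatorname{tr}H_\circ\le2Q$, inequality (2) with $q=1$ gives $d_{\nu_i}(H_\circ)\le4(Q/\nu_i)^{1/4}$. The number of products at level $i$ is at most

$$2^J\big(O(\sqrt\beta\log^2n)\big)^{j-i+1}\le n^{o(1)}\sqrt{\nu_i/\nu_J}.$$

Their total cost is $n^{o(1)}\sqrt{Q/\nu_J}\le n^{o(1)}W$. Hence every solver runs in time $n^{o(1)}(np+W)$.

There are at most $3^{J+1}$ calls to Build. Each uses polylogarithmically many solver applications and passes over its matrix, so construction obeys the same bound. All suppressed factors are at most $\beta^{O(1)}(\log n)^{O(J)}$.

**Memory.** Every stored vector is indexed by at most $p$ columns. Every explicit row list has length at most $\Lambda(p+1)$. Chains and recursion stacks have depth $O(J)$. The total is $\tilde O(p)$.

**Convergence.** Let $N$ be the solver for $(H_\circ,J)$. Starting from zero, run $O(\log n)$ steps of $a\leftarrow a+\frac23N(v-H_\circ a)$. When $J=J^*$, the matrix $\frac23N$ is a $6$-preconditioner for $H_\circ$. After $t$ steps the relative residual is at most $\sqrt{\kappa_1(H_\circ)}\,(5/6)^t$, so the test passes. ∎

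## 6 FROM APPROXIMATE INVERSES TO SMALL SAMPLES

The usual sketch for estimating leverage scores needs an explicit factor of the matrix, and a kernel matrix comes without one. The next lemma avoids this by halving the sample repeatedly, so that each round needs scores only to additive accuracy. It combines the diagonal estimator of Bekas et al. (2007) with repeated sparsification, as used for graphs by Koutis (2014).

**Lemma 7.** *Let $G=\Phi^*\Phi$ have order $m$, and let $\mathcal B$ be an $h$-preconditioner for $\mathcal M=\mathcal K+\mu$. Let $\varepsilon,\delta\in(0,1/2]$, and put*

$$R=\lceil\log_2(2m)\rceil,\qquad\ell=\log\frac{8mR}\delta,\qquad\theta=\frac{\varepsilon^2}{12hR^2\ell}.$$

*With probability at least $1-\delta$, one can find weights $w\ge0$ such that*

$$\mathcal K_w+\mu\approx_\varepsilon\mathcal M,\qquad|\operatorname{supp}w|\le6d_\mu(G)/\theta.$$

*This takes $O(R\ell/\theta^2)$ products with $\Phi^*\mathcal B\Phi$, plus $O(m)$ operations per product and $O(m)$ memory.*

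*Proof.* Start with all weights equal to one, and perform $R$ rounds. In each round, put $F=D_w^{1/2}\Phi^*\mathcal B\Phi D_w^{1/2}$. Draw $T=\lceil8\ell/\theta^2\rceil$ independent uniform sign vectors $g^{(t)}$, one at a time, and accumulate

$$\hat F_i=\frac1T\sum_{t=1}^Tg_i^{(t)}(Fg^{(t)})_i.$$

For each $i$ with $w_i>0$ and $\hat F_i\le2\theta$, toss a fair coin. Double $w_i$ on heads, and set it to zero on tails.

**Accuracy.** Let $\psi_i=\mathcal M^{-1/2}\phi_i$ and $t_i=\langle\phi_i,\mathcal B\phi_i\rangle$. Then $F_{ii}=w_it_i$ and $t_i\le\|\psi_i\|^2\le ht_i$. Put $S_w=\sum_iw_i\psi_i\otimes\psi_i$, which initially has norm at most one.

Call a round *good* if $|\hat F_i-F_{ii}|\le\theta$ for all $i$ and $S_w$ changes by at most $\varepsilon/R$ in norm. Condition on a history of good rounds. Then $\|F\|\le\|S_w\|\le2$.

For fixed $i$, the error $\hat F_i-F_{ii}$ is a linear combination of the independent signs $g_i^{(t)}g_k^{(t)}$ with $k\ne i$. The squares of its coefficients sum to at most $4/T$. By Hoeffding's inequality, some estimate has error above $\theta$ with probability at most $2me^{-\ell}$.

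If all estimates are accurate, every tossed index satisfies $w_i\|\psi_i\|^2\le3h\theta$. The change in $S_w$ is $\sum_i\xi_iw_i\psi_i\otimes\psi_i$, summed over those indices, with independent uniform signs $\xi_i$. Its variance parameter is at most $3h\theta\|S_w\|\le6h\theta$. By (4), its norm exceeds $\varepsilon/R$ with probability at most $2me^{-\ell}$.

All rounds are therefore good with probability at least $1-4mRe^{-\ell}=1-\delta/2$. In that event, $\mathcal K_w+\mu\approx_\varepsilon\mathcal M$.

**Size.** For the analysis, give each index an independent infinite sequence of coins, consumed in order. Let $N_i$ be the length of its initial run of heads. Then $\mathbb P(2^{N_i}\ge x)\le1/x$ for every $x>0$.

Suppose that all rounds are good and that index $i$ survives. If it was tossed in every round, then $N_i\ge R$. Otherwise it was skipped in some round, and in that round $2^{N_i}t_i\ge w_it_i>\theta$. So the number of survivors is at most the number of indices with

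$$N_i\ge R\quad\text{or}\quad2^{N_i}t_i>\theta.$$

Without any conditioning, these events are independent across $i$. Their probabilities sum to at most

$$m2^{-R}+\theta^{-1}\sum_i\|\psi_i\|^2\le d_\mu(G)/\theta.$$

Since $d_\mu(G)/\theta\ge12\ell$, the Chernoff bound gives the stated size with failure probability at most $\delta/2$. ∎

When a factor is available, the method of Spielman and Srivastava (2011) applies. We include the argument to check its memory use.

**Lemma 8.** *Let $A$ be an $r\times m$ matrix with $r,m\le n$. Let $M=A^\top A+\nu$ and $N\approx_{1/2}M^{-1}$, and put $\ell=\log(2n/\delta)$ with $\delta\le1/2$. With probability at least $1-\delta$, one can select and rescale $O(\ell\,d_\nu(A^\top A))$ rows to form $\hat A$ with $\hat A^\top\hat A+\nu\approx_{1/2}M$. This takes $O(\ell)$ products with $N$, plus $O((r+1)m\ell)$ time and $O(m\ell)$ memory.*

*Proof.* Draw $T=O(\ell)$ independent vectors $z_t=N(A^\top g_t+\sqrt\nu\,g_t')$, where $g_t$ and $g_t'$ are standard Gaussian. The entries of $g_t$ are generated during a pass over the rows and then discarded. Each $z_t$ has covariance $NMN$, which lies between $\frac14M^{-1}$ and $\frac94M^{-1}$.

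For each row $a_i$, define

$$u_i=a_i^\top M^{-1}a_i,\qquad\hat u_i=\frac8T\sum_t(a_i^\top z_t)^2.$$

By the chi-squared tail bound, with probability at least $1-\delta/3$ we have $u_i\le\hat u_i\le27u_i$ for all $i$. Condition on this event.

In a second pass, keep row $i$ with probability $\pi_i=\min\{1,C\ell\hat u_i\}$, and scale each kept row by $\pi_i^{-1/2}$. The matrix $M^{-1/2}(\hat A^\top\hat A-A^\top A)M^{-1/2}$ is a sum of independent centered terms of norm at most $1/(C\ell)$. Its variance parameter is also at most $1/(C\ell)$. For a large constant $C$, matrix Bernstein bounds its norm by $1/2$ with probability at least $1-\delta/3$.

Finally, $\sum_i\pi_i\le27C\ell\,d_\nu(A^\top A)$, so the Chernoff bound controls the number of rows with probability at least $1-\delta/3$. The list of rows fits in $O(m\ell)$ memory because $d_\nu\le m+1$. ∎

## 7 CONCLUSION

A recursion over Nyström samples provides the benefit of a high-level spectral preconditioner without storing its eigenvectors. For power-law spectra with exponent at most four, training a kernel machine costs as much time and memory as one gradient evaluation, up to logarithms. General kernel models admit a similar guarantee with memory nearly linear in the number of centers.

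Our bounds assume exact arithmetic and contain large powers of logarithms, and we have not tested the algorithms experimentally. It remains open whether the threshold $\alpha=4$ is unconditionally necessary in near-linear memory.
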